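# The Price of Depth: Sharp Worst-Case Size of Local Certificates for Probability Floors in Tanh Graph Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Reference-Tail Trust (RTT) certifies that internal updates to a frozen graph network respect a probability floor by propagating one radius per node. That radius can grow like $L^T$, where $T$ is the depth and $L>1$ bounds one layer, even when true perturbations stay small. We determine how much of this loss a better local checker can recover in the worst case. We consider real-arithmetic tanh diffusions of fixed even width $d$ on weighted directed graphs, and allow any sound certificate in which nodes inspect nearby executed states and labels on their edges. Suppose the steps have norm at most $L^{-\sigma T}$, with $0<\sigma<1$, and all products of consecutive executed Jacobians have norm at most $K$, where $K$ is superpolynomial but subexponential in $T$. Such calls cause exponentially small damage, yet the worst-case label size for certifying them is
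$$\big(\tfrac12+o(1)\big)\,d\,(1-\sigma)^2\,T^2\log_2L\quad\text{bits per edge}.$$
The lower bound uses polynomial-size graphs, one public weight matrix, and diffusion step size one. It allows an untrusted prover and remains $\Omega(T^2)$ for a sufficiently large polynomial $K$. A second rollout whose precision decreases with depth attains it. If a false release is permitted with probability $\delta$, then $O(T\log T\log(1/\delta))$ bits suffice for polynomial $K$ and graph size.

## 1 Introduction

An update that cannot be certified is never served, however harmless it is. Reference-Tail Trust (Khalili Sadaghiani and Nunez-Yanez, 2026) adds learned steps to the hidden states of a frozen network, called the *incumbent*. It releases the result only if every class retains a fixed fraction of its incumbent probability. The checker avoids a second rollout by enclosing the incumbent's trajectory in a tube around the executed one. The authors report that conservative continuation bounds restrict interventions at early depths. This raises a question: is the restriction a defect of this tube, or of every certificate of comparable size?

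We measure a certificate by the bits it places on each edge of the graph. Every node knows the whole model, its own steps, and the exact executed states of its neighbors. Local computation is unlimited, and an untrusted prover may supply the labels. The checker must never release a call that breaks the floor. It has to accept only *stable* calls, on which the steps are tiny and the linearized network amplifies no perturbation, at any node or depth, by more than a factor $K$.

If one layer is $L$-Lipschitz, steps of size $L^{-T}$, up to a constant, can be certified without labels. We show that enlarging the steps by a factor $L^b$ costs asymptotically
$$\tfrac12\,d\,b^2\log_2L\quad\text{bits per edge}.$$
Here $b$ is any fixed fraction of $T$, the width $d$ is fixed and even, and $K$ is superpolynomial but subexponential. The statement is a worst case over real-arithmetic tanh diffusions on weighted directed graphs.

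Consequently, no sound local certificate with $o(T^2)$ bits per edge improves the worst-case exponent of the plain Lipschitz bound. This covers RTT's interval tube, per-node ellipsoids, and validated second rollouts, whenever their words have $o(T)$ bits. With a quadratic budget, an asymptotically optimal checker is a second rollout at decreasing precision. The cost comes from requiring certainty: for polynomial $K$ and graph size, a randomized checker needs only a nearly linear number of bits.

Exponential overestimation by enclosures is the classical wrapping effect (Moore, 1966; Revol, 2022). Krukowski et al. (2024) establish it for interval propagation through orthogonal layers, and Xie and Alanwar (2026) study when interval bounds stay controlled along recurrences. Salman et al. (2019) and Mirman et al. (2021) give barriers for layerwise convex relaxations and for intervals. Those results concern specified enclosure methods, whereas ours covers every local certificate of a given size. Our model is an edge-labeled form of proof labeling, from which we take the cut-and-paste method (Korman et al., 2010; Göös and Suomela, 2016). Related lower bounds concern convergence of finite-state dynamics (Maldonado et al., 2023) and the expressiveness of graph networks (Loukas, 2020). Raising precision is a familiar remedy for wrapping (Cyranka et al., 2023), and data-rate theorems charge bits for the actual instability of a system (Tatikonda and Mitter, 2004). Here the executed system is stable, and the checker pays for instability that it cannot rule out. We know of no earlier bound of this kind in terms of depth.

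## 2 Local Certificates: Model and Stable Execution

This section defines the floor, the certificates, and the calls they must accept. The results follow in Section 3.

### 2.1 The incumbent and the floor contract

We use RTT's main architecture. The state is an $n\times d$ matrix, $H_0$ holds the node features, $P$ is row-stochastic, and
$$F(H)=\alpha H_0+(1-\alpha)\big[(1-\tau)H+\tau\tanh(PHW)\big].\tag{1}$$
An affine head $Z$ maps each row to logits.

Throughout we fix the width $d$, the skip weight $\alpha\in[0,1)$, a bound $w\ge\|W\|_2$, a floor budget $H_{\rm row}>0$, and a bound $\Gamma$ on the pairwise distances between the head's class vectors. Implied constants depend only on these. The graph and the step size $\tau\in(0,1]$ are arbitrary. We assume
$$L=(1-\alpha)w>1,\qquad\text{and write}\quad\lambda=\log_2L .$$
States carry the norm $\|X\|=\max_i\|X_i\|_2$. In this norm, $\|DF\|\le L$ and $\|D^2F\|\le w^2$.

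A *call* consists of features $H_0$ and steps $v_0,\dots,v_{T-1}$. Its executed and reference trajectories both start at $H_0$ and satisfy
$$H_{t+1}=F(H_t)+v_t,\qquad H^{\rm r}_{t+1}=F(H^{\rm r}_t).$$
Their terminal softmax predictions are $p^\pi$ and $p^{\rm r}$. The call is *admissible* if
$$D_\infty(p^{\rm r}_i\|p^\pi_i)=\max_c\log\frac{p^{\rm r}_{ic}}{p^\pi_{ic}}\le H_{\rm row}\quad\text{for every node }i .$$
A log-probability ratio is at most the oscillation of the logit difference, so, as in RTT,
$$D_\infty(p^{\rm r}_i\|p^\pi_i)\le\Gamma\|H_T-H^{\rm r}_T\|.\tag{2}$$

RTT also bounds a weighted average of these divergences by $H^+$. Our lower bound needs only the row floor. Our checkers enforce both constraints when $H_{\rm row}$ is replaced by $\min\{H_{\rm row},H^+\}$.

### 2.2 Certificates on edges

An *edge* is a pair $i\ne j$ with $P_{ij}>0$; we call $j$ a *parent* of $i$. The *local data* of a node are its own steps and the executed states, at depths $0,\dots,T$, of itself and its neighbors in either direction.

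A *certificate system of size $C$* gives each node an acceptance rule. The rule reads the node's local data and one label in $\{0,1\}^C$ on each incident edge. It may depend arbitrarily on the incumbent and on the node's identity. A call is *accepted* if some labeling makes every node accept. The system is *sound* if every accepted call is admissible.

Any deterministic message-passing checker whose transcript on each edge fits in $C$ bits is such a system, with the transcripts as labels. The number of rounds and the direction of messages are unrestricted. RTT's row predicate is an example: it sends one outward-rounded radius per edge and depth.

### 2.3 Stable calls

Let $J_t=DF(H_t)$. A call is *$(K,\epsilon)$-stable* if $\|v_t\|\le\epsilon$ for all $t$ and
$$\|J_{t-1}\cdots J_s\|\le K\qquad(0\le s\le t\le T).$$
We will use the smallness condition
$$4w^2K^2T^2\epsilon\le1,\qquad 8\Gamma KT\epsilon\le H_{\rm row}.\tag{3}$$

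**Lemma 1 (Stable calls are harmless).** *Assume (3) and consider a $(K,\epsilon)$-stable call. If $\tilde H_0=H_0$ and $\|\tilde H_{t+1}-F(\tilde H_t)\|\le\epsilon$ for all $t<T$, then $\|\tilde H_t-H_t\|\le4KT\epsilon$ for all $t\le T$. In particular, the call is admissible.*

The lemma covers every incumbent continuation started on the segment of an executed step. A tube of radius $4KT\epsilon$ therefore contains all the trajectories that RTT needs to enclose. What remains is the cost of verifying that it does.

## 3 Analytical Limits and Matching Checkers

We measure step size by the *excess depth*
$$b=T-\log_L(1/\epsilon),\qquad\text{so that}\quad\epsilon=L^{b-T}.$$
The Lipschitz bound $\|H_T-H_T^{\rm r}\|\le L^b/(L-1)$ certifies the floor without labels when $b$ is below a constant. The results below price larger $b$. The construction is in Appendix A and the proofs are in Appendix B.

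### 3.1 A lower bound for every certificate system

**Theorem 1 (Price of depth).** *Let $d\ge2$ be even and $\tau=1$. There are a matrix $W$ with $\|W\|_2=w$, a head of diameter $\Gamma_0$, and a constant $c$, depending only on $d,\alpha,w,H_{\rm row}$, with the following property. Let $T$ be sufficiently large, let $q$ be an integer with $17\log_LT\le q\le T/5$, and let $0<\epsilon\le1/T$. Then there are a graph on $O(T^{17})$ nodes and a finite family of calls such that:*

*(i) every call in the family is $(L^{6q},\epsilon)$-stable;*

*(ii) every sound certificate system that accepts at least a fraction $2^{-T}$ of the family has*
$$C\ \ge\ \frac{d\lambda}{2}\Big(b-cq-\frac{cT\log T}{q}\Big)_+^2 .\tag{4}$$

Below this size, a sound checker falls back on almost the whole family.

The graph is a chain of blocks of length $q$. A block has derivative proportional to $L^q(S-S')$, where the binary matrices $S$ and $S'$ are written in node features on opposite sides of a narrow cut. In the family, $S=S'$, so every block cancels incoming perturbations to first order. Short labels cannot confirm this equality. They must also be accepted for a mismatched chain that expands in almost all directions.

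Upstream of the chain, the update erases a little feature noise at each depth. On the mismatched chain, the unerased noise breaks the floor for all but a few noise patterns. The labels must therefore nearly identify the pattern. This takes about $d\lambda(b-\ell)$ bits per edge for the noise arriving at depth $\ell$, and summing over $\ell$ gives (4).

### 3.2 A tapered second rollout and the sharp law

**Theorem 2 (Matching checker).** *Assume (3). Every incumbent of the form (1) has a sound deterministic checker that makes one forward pass, accepts every $(K,\epsilon)$-stable call, and has size*
$$C\le\tfrac12d\lambda\,b_+^2+O\big(T\log(2KT)\big).$$

The checker transmits the difference between an approximate reference state and the executed state. Its precision at depth $t$ is just enough to survive amplification by $L^{T-t}$. Stability is used only to keep the difference within the range of the quantizer.

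Let $C^\star(T,K,\epsilon)$ be the least size at which every incumbent has a sound system accepting all its $(K,\epsilon)$-stable calls.

**Corollary 1 (Sharp worst-case law).** *Let $d$ be even, $\Gamma\ge\Gamma_0$, and $\sigma\in(0,1)$ be fixed.*

*(i) If $\log K=o(T)$ and $\log K/\log T\to\infty$, then*
$$C^\star(T,K,L^{-\sigma T})=\big(\tfrac12+o(1)\big)\,d\lambda(1-\sigma)^2T^2 .$$

*(ii) For each $\eta>0$ there is a constant $A$ such that, for large $T$,*
$$C^\star(T,T^A,L^{-\sigma T})\ge\big(\tfrac12-\eta\big)\,d\lambda(1-\sigma)^2T^2 .$$

*(iii) For $K$ as in (i), $C^\star(T,K,\epsilon)=o(T^2)$ implies $\epsilon\le L^{-T+o(T)}$.*

By Lemma 1, stable calls with steps as large as $e^{-o(T)}$ satisfy the floor. Part (iii) thus gives a worst-case gap of $L^{T-o(T)}$ between the steps that are safe and those that a subquadratic certificate can admit.

### 3.3 Allowing a small probability of false release

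**Proposition 1 (Randomized checking).** *Let $0<\delta\le1/2$, and suppose (3) holds with $K$ replaced by $K'=8d\sqrt n\,(T+1)K$. There is a message-passing checker with private coins that always accepts $(K,\epsilon)$-stable calls and accepts any fixed inadmissible call with probability at most $\delta$. It sends $O(T\log(2nKT)\log(1/\delta))$ bits per edge.*

On the polynomial-size graphs behind Corollary 1(ii), the cost falls from $\Theta(T^2)$ to $O(T\log T\log(1/\delta))$. The checker tests stability with random probes, as in statistical condition estimation (Dixon, 1983). Savings from randomized verification are also known in proof labeling (Fraigniaud et al., 2019).

The proof shows that the probe can be made deterministic when $d=1$ and $\tau=1$. Theorem 1 therefore does not extend to width one.

## 4 Conclusion

For real-arithmetic tanh diffusions of fixed even width, RTT's tube has the best worst-case exponent available to sound local certificates of subquadratic size. Improving that exponent has a quadratic price, whose leading constant is attained by a tapered second rollout. Permitting a small probability of false release avoids this price on the hard instances.

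The lower bound is asymptotic and uses constructed directed graphs with $\tau=1$. It does not measure the conservatism of RTT's trained checkpoint, and it does not cover checkers that pool all node data. If the reference is defined to be a floating-point program, an exact replay is a certificate; our bound concerns the real-arithmetic model in which RTT's theorems are stated. We leave open the price for undirected graphs, for fixed $\tau<1$, and for constant $K$.

## Appendix A. The hard incumbent

### A.1 Primitives

Take $\tau=1$ and identify $\mathbb R^d$ with $\mathbb C^{d/2}$. Let $\psi$ apply $\tanh$ separately to real and imaginary parts, so that $\psi(\mathrm iz)=\mathrm i\psi(z)$. A complex scalar used as a state or a bias is repeated in all $d/2$ coordinates. Let $W$ be multiplication by $we^{\mathrm i\phi}$, and put $\gamma=Le^{\mathrm i\phi}$.

**Anchors.** Since $w>1$, there is $x^\star>0$ with $x^\star=\tanh(wx^\star)$. Strict concavity gives $w\tanh'(wx^\star)<1$. Apply the implicit function theorem at $\phi=0$, $h=x^\star(1+\mathrm i)$. We obtain $\phi\in(0,\pi/4)$ and $h\ne0$ such that $h=\psi(we^{\mathrm i\phi}h)$ and this map has derivative of norm less than one at $h$. Fix them.

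An *anchor* is a node with a self-loop of weight one and feature in $\{\pm h,\pm\mathrm ih\}$. Its state is constant and its Jacobian has norm less than one.

All other nodes are *ordinary*, and they form an acyclic graph. If the ordinary parents of an ordinary node have total weight less than one, the remaining weight goes to anchors private to that node. Unless stated otherwise, these are two anchors $\pm h$ of equal weight, which contribute zero, and the node's feature is zero.

**Gadgets.** A *gadget of length $m$* has one input node and one output node, and all paths between them have $m$ edges. With input zero, each of its nodes stays at its feature and the output is zero. Because $\tau=1$, the output at depth $t+m$ is a fixed function of the input at depth $t$. The gadget has *gain* $g\in\mathbb C$ if this function has derivative $z\mapsto g\gamma^mz$ at zero. Gains multiply in series.

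A *link* is a node with a single ordinary parent, of weight $p\in(0,1]$. It has length one and gain $p$.

**Lemma 2 (Switches and inverters).** *There are constants $g_1\ne0$, $\iota\in(0,1]$ and $N\in\mathbb N$ for which the following gadgets exist.*

*(i) A switch of length two has fixed weights, interior features that encode a bit $s$, and gain $\frac12+g_1s$.*

*(ii) An inverter of length $5N$ has gain $-\iota$.*

### A.2 Blocks, source, and readouts

Set
$$k=T^8,\qquad r=T^6,\qquad B=\lfloor T/q\rfloor,\qquad G=L^q/T^{17}\ge1,\qquad\theta=L^{-3q}.$$

**Blocks.** An *array* for $S\in\{0,1\}^{k\times k}$ has $k$ inputs, $k$ outputs, and length three. Input $j$ feeds one switch with bit $S_{ij}$ for each $i$. Output $i$ gives weight $1/k$ to each of its $k$ switches.

A *block* sends its $k$ inputs through two branches of $k$ wires each:

| Branch | 3 levels | 1 level | $3+5N$ levels |
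|---|---|---|---|
| upper | array for $S$ | links of gain 1 (cut) | links of total gain $\iota$ |
| lower | links of gain 1 | links of gain 1 (cut) | array for $S'$, then inverters |

One further level averages the branches wire by wire. Links of gain one bring the total length to $q$, and the last level of links is also a cut. This is possible for large $T$, since then $q\ge9+5N$.

The block map $\Phi$ fixes zero. With $g=\iota g_1/2$, it satisfies
$$D\Phi(0)=\gamma^q\,\frac gk\,(S-S'),\qquad\|D^2\Phi\|\le w^2qL^{2q}.\tag{5}$$
The second bound is the chain rule: each level has first derivative at most $L$ and second derivative at most $w^2$.

Place $B$ blocks in series, with matrices $\mathbf S=(S_1,\dots,S_B)$ and $\mathbf S'=(S'_1,\dots,S'_B)$. Block $j$ joins *boundary layer* $j-1$ to boundary layer $j$. Writing $X_j(t)$ for the reference state of boundary layer $j$ at depth $t$, we have
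$$X_j(t+q)=\Phi_j(X_{j-1}(t)).$$

**Source.** For $1\le\ell\le T$, let
$$j_\ell=\Big\lfloor\frac{T-4q-\ell-2}{q}\Big\rfloor,\qquad n_\ell=\max\big\{0,\lfloor\log_2(\epsilon G^{j_\ell})\rfloor\big\}.\tag{6}$$
Call $\ell$ a *wave* if $n_\ell\ge1$. For a wave, $1\le j_\ell\le B$ and
$$2^{-n_\ell}\epsilon\ge G^{-j_\ell}\ge L^{-T}.\tag{7}$$

For each of the $k$ wires and each wave $\ell$, create $n_\ell$ *noise nodes*. They have no ordinary parents, and their features lie in $\{\pm\epsilon/\sqrt d\}^d$. A collector node gives them weights $2^{-s}/L$, for $s=1,\dots,n_\ell$. It is followed by a path of $\ell-1$ links of gain $1/L$.

Each wire has an *entry node*, which gives weight $1/(LT)$ to the end of each of that wire's paths. Links of gain one lead from the entry nodes to boundary layer 0; their $k$ edges form the *entry cut*. Everything before this cut is the *source*. Write $u$ for the collection of noise features. It takes $2^{kd\sum_\ell n_\ell}$ values.

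**Readouts and head.** To each boundary node attach, for every $m$ with $4q\le m\le T$, a private path of $m$ links. The first $m-4q$ have gain $1/L$ and the last $4q$ have gain one.

Put $\theta_0=(1+w/(L-1))^{-1}$ and $a_0=H_{\rm row}+\log(2d+1)+1$. The head has $2d+1$ classes. On a row $x\in\mathbb R^d$, a default class has logit zero and the others have logits
$$a_0\big(\pm\sqrt d\,x_j/\theta_0-1\big),\qquad j=1,\dots,d.$$
The whole graph has $O(Bk^2+kT^3)=O(T^{17})$ nodes.

**Calls.** The call $(u,\mathbf S,\mathbf S')$ has the features above. Its steps are $v_{t,e}=-F(H_t)_e$ at entry nodes $e$, and zero elsewhere. Thus the executed entry states are zero at every depth, and every executed state outside the source stays at its feature. The family in Theorem 1 consists of the *matched* calls $(u,\mathbf S,\mathbf S)$.

There are $k(3B+1)$ cut edges, and both endpoints of each have executed state zero. The cuts divide the graph into the source, two halves of each block, and the last boundary layer. Anchors and readouts belong to the part containing their owner. The construction has the following *locality property*: local data in the source depend only on $u$, those in the first half of block $j$ only on $S_j$, and those in its second half only on $S'_j$. Local data in the last part are constant.

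**Lemma 3 (Properties of the construction).** *The following hold for large $T$.*

*(i) Every matched call is $(L^{6q},\epsilon)$-stable.*

*(ii) If $(u,\mathbf S,\mathbf S')$ is admissible, then $\|X_j(t)\|\le\theta$ for all $0\le j\le B$ and $0\le t\le T-4q$.*

*(iii) If $\ell$ is the first wave on which two noise patterns differ, their values of $X_0(\ell+2)$ differ in norm by at least $G^{-j_\ell}/(\sqrt d\,T)$.*

## Appendix B. Proofs

**Proof of Lemma 1.** Let $E_t=\tilde H_t-H_t$. Taylor's theorem gives $E_{t+1}=J_tE_t+f_t$, with $\|f_t\|\le2\epsilon+\frac12w^2\|E_t\|^2$. Suppose $\|E_s\|\le4KT\epsilon$ for all $s<t$. Then (3) gives $\|f_s\|\le4\epsilon$, so
$$\|E_t\|=\Big\|\sum_{s<t}J_{t-1}\cdots J_{s+1}f_s\Big\|\le4KT\epsilon .$$
This proves the bound by induction. For admissibility, take $\tilde H=H^{\rm r}$ and use (2) and (3). ∎

**Proof of Lemma 2.** We first build a *gate* with a small bias $\beta\in\mathbb C$. Its input feeds two middle nodes, each with weight $\frac12$. Each middle node also has two quadruples of anchors, with features $\pm h,\pm\mathrm ih$ and total weight $\frac14$ per quadruple.

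The convex hull of these four features contains a neighborhood of zero. We may therefore choose the weights so that each quadruple contributes $\beta/2$ to the pre-activation at the first middle node, and $-\beta/2$ at the second. Give the middle nodes features $\psi(\beta)$ and $-\psi(\beta)$. The output node gives each of them weight $\frac12$.

With input zero this is an equilibrium with output zero. Since $\tanh'$ is even, the derivative of the gate is
$$z\mapsto\tfrac12\gamma\,\mathsf D_\beta(\gamma z),\qquad\mathsf D_\beta(z)=\tanh'(\operatorname{Re}\beta)\operatorname{Re}z+\mathrm i\tanh'(\operatorname{Im}\beta)\operatorname{Im}z .$$

(i) For bit 1, take $\beta=y(1+\mathrm i)$ with $y>0$ small. The gain is $\frac12\tanh'y$. For bit 0, negate the features in the second quadruple of each middle node and set the middle features to zero. The weights are unchanged, the bias is zero, and the gain is $\frac12$. Thus $g_1=\frac12(\tanh'y-1)\ne0$.

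(ii) For small $y>0$, put $\kappa=(1+\tanh'y)/4$ and $a=(1-\tanh'y)/(1+\tanh'y)$. The gates with $\beta=\mathrm iy$ and $\beta=y$ have derivatives
$$z\mapsto\kappa L^2\big(e^{2\mathrm i\phi}z\pm a\bar z\big).$$
Two equal gates in series have derivative
$$z\mapsto\kappa^2L^4\big[(e^{4\mathrm i\phi}+a^2)z\pm2a\cos(2\phi)\,\bar z\big].$$
Run the two signs in parallel and average them at one more node. This gadget has length five and gain $\kappa^2(1+a^2e^{-4\mathrm i\phi})$, whose modulus lies in $(0,1)$.

Since $0<4\phi<\pi$, the argument of this gain is negative. It is continuous in $y$ and tends to zero with $y$. We can therefore choose $y$ so that it equals $-\pi/N$ for some integer $N$. Then $N$ copies in series form an inverter. ∎

**Proof of Lemma 3.** (i) A noise node has norm $\epsilon$ at depth zero and $\alpha\epsilon$ afterwards. Every other ordinary source node has feature zero and total ordinary-parent weight at most $1/L$. By induction, all ordinary source states have norm at most $\epsilon$, in both trajectories. The same bound holds for the steps.

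Consider first the restriction of $J_{t-1}\cdots J_s$ to ordinary nodes. Fix an output row and trace its ancestors backwards for $t-s$ steps. The ancestors at a given distance lie in one level of the chain, in the source, or at one readout node.

If the trace crosses a whole block, the row factors through $D\Phi_j(0)=0$. Otherwise, at most $5q$ of its steps are at nodes whose ordinary-parent weight exceeds $1/L$. Indeed, it meets either two partial blocks, or one readout and one partial block, with the entry link possibly replacing a partial block. Each of these steps has norm at most $L$, and every other step has norm at most one. The restricted product thus has norm at most $L^{5q}$.

A perturbation of norm at most one on the anchors never grows there. It adds at most $L$ to each ordinary node per step. The full product therefore has norm at most $(1+LT)L^{5q}\le L^{6q}$.

(ii) Concavity gives $\|\psi(z)\|_2\ge\tanh\|z\|_2$, and $\tanh y\ge y/(1+y)$ for $y\ge0$. So if a link of gain $p$ has input norm $s>0$, its output norm $s'$ satisfies
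$$\frac1{s'}\le\frac1{pLs}+\frac wL .$$
Suppose a boundary node has reference norm greater than $\theta$ at a depth $t\le T-4q$. Follow its readout of length $T-t$. At depth $T$, the reciprocal of the norm at the end is at most
$$L^{-4q}\big(L^{3q}+Tw\big)+\frac w{L-1}\le\frac1{\theta_0}.$$
Some coordinate of that state has absolute value at least $\theta_0/\sqrt d$. A non-default class then has the largest logit, and hence reference probability at least $1/(2d+1)$. The executed state there is zero, so the same class has executed probability at most $e^{-a_0}$. The ratio exceeds $e^{H_{\rm row}}$, which contradicts admissibility.

(iii) Choose a wire on which the patterns differ in wave $\ell$. Distinct sign sequences give sums $\sum_{s\le n_\ell}\pm2^{-s}$ that are at least $2^{1-n_\ell}$ apart. The two weighted sums of noise features therefore differ by at least $2^{1-n_\ell}\epsilon/\sqrt d$.

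This difference reaches the end of its path at depth $\ell$. At that depth, the ends of earlier waves agree and the ends of later waves are still zero. The difference then passes to the entry node and to boundary layer 0.

Along these $\ell+2$ steps, every pre-activation has norm at most $w\epsilon$, so every slope of $\tanh$ is at least $1-w^2/T^2$. The product of these lower bounds is at least $\frac12$. The remaining factors are one along the path, $1/T$ at the entry node, and $L$ at the last link. The final difference is at least $2^{-n_\ell}\epsilon/(\sqrt d\,T)$, and (7) finishes the proof. ∎

The next lemma uses a robust form of the observation that a subspace of codimension $r$ contains at most a fraction $2^{-r}$ of the Boolean cube (Odlyzko, 1988).

**Lemma 4 (Most mismatches are nearly invertible).** *Let $2r\le k$ and fix $S\in\{0,1\}^{k\times k}$. For all but a fraction $k^r2^{-r^2}$ of the matrices $S'\in\{0,1\}^{k\times k}$, there is a set $I$ of at most $2r$ indices such that*
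$$\|(S-S')X\|\ge\frac{\|X\|}{3k}$$
*for every $X\in\mathbb R^{k\times d}$ whose rows in $I$ vanish.*

*Proof.* Put $\rho=1/(3\sqrt k)$. We claim that at most $2^{k-r}$ points of $\{0,1\}^k$ lie within distance $\rho$ of an affine subspace of codimension at least $r$.

Take an $r\times k$ matrix of independent normals to the subspace. Multiply it on the left by the inverse of an $r\times r$ submatrix of largest absolute determinant. That submatrix becomes the identity, and Cramer's rule bounds all entries by one in absolute value. Each row now has Euclidean norm at most $\sqrt k$.

Suppose two of the nearby cube points agree outside the $r$ chosen coordinates. Testing their difference against each row shows that they differ by at most $2\rho\sqrt k<1$ in each chosen coordinate. They are therefore equal, which proves the claim.

Let $M=S-S'$ with $S'$ uniform, and delete its first $r$ columns. Then repeatedly delete a column that lies within $\rho$ of the span of the other remaining columns, as long as one exists. Fix a possible sequence of $r$ such further deletions. Expose all columns outside this sequence, and then its columns in reverse order. Each must lie within $\rho$ of an already determined subspace of dimension at most $k-r$. By the claim, this has probability at most $2^{-r^2}$. There are at most $k^r$ sequences.

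Outside these events, the deleted set $I$ has size at most $2r$. Each remaining column is farther than $\rho$ from the span of the others. Every $x\in\mathbb R^k$ vanishing on $I$ thus satisfies
$$\|Mx\|_\infty\ge\frac{\|Mx\|_2}{\sqrt k}\ge\frac{\|x\|_\infty}{3k}.$$
Apply this to $x=Xe$, where $e$ is a unit vector along the longest row of $X$. ∎

**Proof of Theorem 1.** Part (i) is Lemma 3(i). For part (ii), we may assume $C\le d\lambda T^2$, since otherwise (4) holds.

*Step 1: a mismatched chain is accepted with many noise patterns.* Call $\mathbf S$ *rich* if $(u,\mathbf S,\mathbf S)$ is accepted for at least a fraction $2^{-T-1}$ of the patterns $u$. At least a fraction $2^{-T-1}$ of all tuples are rich.

Fix an accepting labeling for each accepted call. For each rich $\mathbf S$, choose a largest set $V(\mathbf S)$ of accepted patterns whose labelings agree on the $k$ edges of the entry cut. Then
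$$\log_2|V(\mathbf S)|\ge kd\sum_\ell n_\ell-kC-T-1.\tag{8}$$
Choose the labeling of one of these patterns as the *representative* of $\mathbf S$.

Group the rich tuples by the labels of their representatives on all cut edges. Some group contains at least a fraction
$$2^{-T-1-k(3B+1)C}=2^{-O(T^{11})}$$
of all tuples. Fix $\mathbf S$ in this group. The fraction of tuples $\mathbf S'$ for which some pair $(S_j,S'_j)$ is exceptional in Lemma 4 is at most
$$Bk^r2^{-r^2}=2^{-(1-o(1))T^{12}}.$$
The group therefore contains an $\mathbf S'$ with no exceptional pair. Let $I_1,\dots,I_B$ be the sets given by Lemma 4, and write $V=V(\mathbf S)$.

For $u\in V$, label the call $(u,\mathbf S,\mathbf S')$ as follows:

- inside the source, use the labeling of $(u,\mathbf S,\mathbf S)$;
- inside the second half of each block, use the representative of $\mathbf S'$;
- everywhere else, use the representative of $\mathbf S$.

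Adjacent parts use labelings that agree on the cut between them. By the locality property, each node sees data and labels that it accepted before. Soundness implies that $(u,\mathbf S,\mathbf S')$ is admissible for every $u\in V$. Lemma 3(ii) therefore applies to all these calls.

*Step 2: the mismatched blocks expand.* Let $X,X'$ be inputs to block $j$ of norm at most $\theta$, and put $\Delta=X-X'$. We show that
$$\|\Delta_{I_j}\|\le\frac{\|\Delta\|}{6k^2}\quad\Longrightarrow\quad\|\Phi_j(X)-\Phi_j(X')\|\ge G\|\Delta\|,\tag{9}$$
where $\Delta_{I_j}$ keeps only the rows in $I_j$.

If $\Delta\ne0$, its longest row lies outside $I_j$. The operator norm of $S_j-S'_j$ is at most $k$, so Lemma 4 gives
$$\|(S_j-S_j')\Delta\|\ge\frac{\|\Delta\|}{3k}-k\,\frac{\|\Delta\|}{6k^2}=\frac{\|\Delta\|}{6k}.$$
By (5), on the ball of radius $\theta$ the derivative of $\Phi_j$ differs from $D\Phi_j(0)$ by at most $w^2qL^{-q}\le1$. Hence
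$$\|\Phi_j(X)-\Phi_j(X')\|\ge\Big(\frac{|g|L^q}{6k^2}-1\Big)\|\Delta\|=\Big(\frac{|g|T}{6}\,G-1\Big)\|\Delta\|.$$
This proves (9) for large $T$.

*Step 3: few noise patterns are admissible.* Let $\Delta_{\min}=L^{-T}/(\sqrt d\,T)$. Partition the unit ball of $\mathbb R^d$ into $2^{O(T)}$ cells of diameter at most $\Delta_{\min}/(6k^2)$.

The *signature* of $u\in V$ records the cell containing row $i$ of $X_{j-1}(t)$ in the call $(u,\mathbf S,\mathbf S')$, for every $1\le j\le B$, $i\in I_j$ and $0\le t\le T-4q$. It takes $O(BrT^2)=O(kT)$ bits.

Suppose two distinct patterns in $V$ have the same signature. Let $\ell$ be the first wave on which they differ. For $0\le j\le j_\ell$, let $\Delta_j$ be the difference of their values of $X_j(\ell+2+jq)$. By (6), all these depths are at most $T-4q$, so all these states have norm at most $\theta$.

Lemma 3(iii) and (7) give $\|\Delta_0\|\ge G^{-j_\ell}/(\sqrt d\,T)\ge\Delta_{\min}$. Whenever $\|\Delta_{j-1}\|\ge\Delta_{\min}$, equality of the signatures supplies the hypothesis of (9), and so $\|\Delta_j\|\ge G\|\Delta_{j-1}\|\ge\Delta_{\min}$. By induction,
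$$\|\Delta_{j_\ell}\|\ge\frac1{\sqrt d\,T}>2\theta,$$
a contradiction. The signature is therefore injective on $V$, and $\log_2|V|=O(kT)$.

*Step 4: summation over depths.* Comparing with (8) gives $C+O(T)\ge d\sum_\ell n_\ell$. Put $E=q+T\log T/q$. Since $j_\ell q\ge T-5q-\ell-2$ and $j_\ell\le T/q$, definition (6) gives
$$n_\ell\ge\lambda\big(b-\ell-O(E)\big)_+ .$$
For $x\le T$ we have $\sum_{\ell=1}^T(x-\ell)_+\ge\frac12(x-1)_+^2$. Thus
$$C+O(T)\ge\tfrac12d\lambda\big(b-O(E)\big)_+^2 .$$
Taking square roots and using $\sqrt T\le E$ absorbs the $O(T)$ term and proves (4). ∎

**Proof of Theorem 2.** Put $R=4KT\epsilon$ and
$$\eta_t=\min\Big\{\epsilon,\ \frac{H_{\rm row}}{2\Gamma T}\,L^{t-T}\Big\}.$$
Start with $\tilde H_0=H_0$. For $t=1,\dots,T$, node $i$ rounds $F(\tilde H_{t-1})_i-H_{t,i}$ to a nearest point $Q_{t,i}$ of the grid $(\eta_t/\sqrt d)\mathbb Z^d$. It rejects if $\|Q_{t,i}\|_2>R$, and otherwise sends $Q_{t,i}$ to its children. Set $\tilde H_t=H_t+Q_t$. Each node can compute the rows it needs from its local data and the messages. By construction, $\|\tilde H_t-F(\tilde H_{t-1})\|\le\eta_t$.

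If no node rejects, then
$$\|H_T-H^{\rm r}_T\|\le R+\sum_{t=1}^TL^{T-t}\eta_t\le H_{\rm row}/\Gamma,$$
and (2) gives soundness. On a stable call, Lemma 1 applies because $\eta_t\le\epsilon$, so no node rejects.

Each transmitted coordinate takes at most $1+2\sqrt d\,R/\eta_t$ values. It therefore needs at most $\lambda(b-t)_++O(\log(2KT))$ bits. Sum over coordinates and depths, using $\sum_{t\ge1}(b-t)_+\le b_+^2/2$. ∎

**Proof of Corollary 1.** Here $b=(1-\sigma)T$. For (i), condition (3) holds for large $T$, so Theorem 2 gives the upper bound. For the lower bound, use Theorem 1 with $q=\lfloor\frac16\log_LK\rfloor$; both error terms in (4) are $o(T)$. For (ii), the same choice is permitted for large $A$ and makes the error terms $O(T/A)+o(T)$. Part (iii) follows from (i), since $C^\star$ is nondecreasing in $\epsilon$ and $\sigma<1$ is arbitrary. ∎

**Proof of Proposition 1.** Each node first checks that its steps have norm at most $\epsilon$. Put $m=nd(T+1)$ and $\Theta=2\sqrt d\,(T+1)K$. In one trial, the nodes draw independent uniform signs $\xi_t\in\{\pm1\}^{n\times d}$ and compute
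$$Y_0=\xi_0,\qquad Y_t=J_{t-1}Y_{t-1}+\xi_t+e_t,$$
where $e_t$ rounds each coordinate to the grid of spacing $1/(4\sqrt m)$. A node rejects if its row of some $Y_t$ has norm greater than $\Theta$. The rows of $J_t$ are determined by local data, so a trial sends $O(T\log(2nKT))$ bits per edge. A $(K,\epsilon)$-stable call always passes, since $\|\xi_t+e_t\|\le2\sqrt d$.

Each coordinate of each $Y_t$ equals $\langle a,\xi+e\rangle$, where the deterministic vector $a\in\mathbb R^m$ lists the corresponding rows of the Jacobian products. Suppose all these vectors have $\|a\|_2\le4\Theta$. Then every product has norm at most $4\Theta\sqrt{nd}=K'$, and a call passing the step check is admissible by Lemma 1.

An inadmissible call that passes the step check therefore has some $\|a\|_2>4\Theta$. Rounding contributes at most $\|a\|_2/4$ to that coordinate. Since $\mathbb E\langle a,\xi\rangle^4\le3\|a\|_2^4$, the Paley–Zygmund inequality gives
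$$\Pr\big(|\langle a,\xi\rangle|\ge\|a\|_2/2\big)\ge3/16 .$$
On this event the call is rejected. Running $\lceil6\log(1/\delta)\rceil$ independent trials proves the claim.

Finally, if $d=1$ and $\tau=1$, all nonzero entries of $J_t$ have the sign of $W$. Choosing $\xi_t=\operatorname{sign}(W)^t\mathbf 1$, with $\operatorname{sign}(0)=1$, gives $|\langle a,\xi\rangle|=\|a\|_1\ge\|a\|_2$. One deterministic trial then suffices. ∎

## References

J. Cyranka, K. E. M. Church, and J.-P. Lessard (2023). Worrisome properties of neural network controllers and their symbolic representations. arXiv:2307.15456.

J. D. Dixon (1983). Estimating extremal eigenvalues and condition numbers of matrices. *SIAM Journal on Numerical Analysis* 20.

P. Fraigniaud, B. Patt-Shamir, and M. Perry (2019). Randomized proof-labeling schemes. *Distributed Computing* 32.

M. Göös and J. Suomela (2016). Locally checkable proofs in distributed computing. *Theory of Computing* 12.

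A. Khalili Sadaghiani and J. Nunez-Yanez (2026). Reference-Tail Trust: Certified probability floors for learned updates inside a deployed network. arXiv:2609.34904.

A. Korman, S. Kutten, and D. Peleg (2010). Proof labeling schemes. *Distributed Computing* 22.

P. Krukowski, D. Wilczak, J. Tabor, A. Bielawska, and P. Spurek (2024). Make interval bound propagation great again. arXiv:2410.03373.

A. Loukas (2020). What graph neural networks cannot learn: depth vs width. *ICLR*.

D. Maldonado, P. Montealegre, and M. Ríos-Wilson (2023). The hardness of local certification of finite-state dynamics. arXiv:2312.12278.

M. Mirman, M. Baader, and M. Vechev (2021). The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235.

R. E. Moore (1966). *Interval Analysis*. Prentice-Hall.

A. M. Odlyzko (1988). On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory, Series A* 47.

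N. Revol (2022). Affine iterations and wrapping effect: various approaches. arXiv:2201.00513.

H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang (2019). A convex relaxation barrier to tight robustness verification of neural networks. *NeurIPS*.

S. Tatikonda and S. Mitter (2004). Control under communication constraints. *IEEE Transactions on Automatic Control* 49.

P. Xie and A. Alanwar (2026). Interval bound propagation over unbounded contexts: when the abstract domain matches the recurrence. arXiv:2611.39810.
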